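\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm,right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title{Where to sample in overparametrized polynomial interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{41A05, 41A10, 30E10, 31A15}
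\keywords{Overparametrization, minimum norm interpolation, Runge phenomenon, interpolation nodes, sinc points}

\begin{abstract}
Lagrange interpolation at Chebyshev nodes converges uniformly for every function which is analytic on $[-1,1]$. We ask which nodes have this property when $n+1$ values are interpolated by a polynomial of degree $d\geq n$ with $\ell^p$-minimal monomial coefficients. If $d/n\to\alpha$, they are exactly the nodes which follow an explicit density depending on $\alpha$, but not on $p$. For larger degrees the norm matters: suitable nodes exist for the $\ell^2$-norm if and only if $\log d=o(n)$, while for the $\ell^1$-norm they always exist. If $d/n\to\infty$ and $\log d=o(n)$, we find the best possible rate $\exp(-(c+o(1))\,n/\log(d/n))$ for the $\ell^2$-norm, including the constant $c$, and show that sinc points attain it.
\end{abstract}

\maketitle

\section{Introduction}

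A model with more parameters than data can fit the data in many ways, and a common rule is to select the fit whose parameters have the least norm. Guarantees for this rule usually assume that the target itself has a representation of finite norm. Polynomials in the monomial basis show how restrictive that assumption is. It forces the target to be holomorphic in the unit disk, which excludes even Runge's function $1/(1+25x^2)$.

Wein and Wojtowytsch \cite{WW} recently studied this model. They prove convergence of $\ell^1$- and $\ell^2$-minimal interpolants for targets with summable or square summable power series. Outside of these classes, they observe large boundary oscillations {\em at Chebyshev nodes} \cite[Figure 5]{WW}, where the Lagrange polynomial would converge. So the classical cure for the Runge phenomenon appears to fail under overparametrization. Chebyshev nodes, however, were designed for degree $d=n$. This leads us to ask: {\em Can the Runge phenomenon still be avoided by moving the nodes? If so, where should they go, and how much overparametrization can they absorb?}

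To be precise, let $\X=\{x_0,\dots,x_n\}$ consist of $n+1$ distinct points in $I=[-1,1]$, let $d\geq n$ and $1\leq p\leq\infty$. An {\em $\ell^p$-minimal interpolant} of $f$ is a polynomial $P=\sum_{k=0}^dc_kz^k$ which minimizes $\|c\|_{\ell^p}$ subject to $P=f$ on $\X$. We write
\[
E_p(f,\X,d)=\sup\big\{\|f-P\|_{L^\infty(I)} : P\text{ is an $\ell^p$-minimal interpolant of }f\big\}.
\]
We allow complex coefficients. For real data, every minimizer among real polynomials is also a minimizer among complex ones.

\begin{definition}
Given degrees $d_n\geq n$, a sequence of sets $\X_n\subset I$ of $n+1$ nodes is {\em Runge-free for $\ell^p$} if $E_p(f,\X_n,d_n)\to0$ for every $f$ which is holomorphic in some neighborhood of $I$.
\end{definition}

We decide the existence of such nodes for every sequence of degrees and for both norms considered in \cite{WW}.

\begin{enumerate}
\item If $d_n/n\to\alpha<\infty$, nodes are Runge-free if and only if they are asymptotically distributed according to an explicit measure $\mu_\alpha$, which is the same for all $p$ (Theorem \ref{theorem proportional}). It is the arcsine law only for $\alpha=1$.
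\item For $\ell^2$, Runge-free nodes exist if and only if $\log d_n=o(n)$. Otherwise, no choice of nodes gives convergence even for Runge's function (Theorem \ref{theorem threshold}). Below the threshold and for $d_n/n\to\infty$, we determine the optimal rate of convergence and nodes which attain it (Theorem \ref{theorem rate}).
\item For $\ell^1$, Runge-free nodes exist no matter how fast $d_n$ grows (Theorem \ref{theorem ell1}).
\end{enumerate}

The threshold has a geometric explanation. In the hyperbolic metric of the disk, $(-1,1)$ is an infinitely long line. We will see that an $\ell^2$-minimal interpolant of degree $d$ behaves like its limit for $d=\infty$ on a segment of length about $2\log(d/n)$, and that the nodes have to become dense in that segment. An $\ell^1$-minimal interpolant, in contrast, turns out to make almost no use of the high degrees which are available to it.

After a review of earlier work, we treat degrees proportional to $n$ in Section \ref{section proportional}. Section \ref{section ell2} contains the threshold and the optimal rate for $\ell^2$, and Section \ref{section ell1} removes the threshold for $\ell^1$.

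All results concern exact data and exact arithmetic. If $f$ does not extend holomorphically to the disk, the coefficient norms of convergent interpolants must diverge by Montel's theorem, and we make no claim of numerical stability.

\subsection{Node distributions and minimum norm interpolation}

For $d_n=n$, the Kalm\'ar--Walsh theorem states that nodes are Runge-free if and only if their empirical measures converge to the arcsine law \cite[Chapter VII]{Walsh}. Platte and Driscoll \cite{PD} and Platte \cite{Platte} used potential theory to study the influence of the nodes on the Runge phenomenon for radial basis functions.

For $d=\infty$ and $p=2$, our problem is minimum norm interpolation in the Hardy space $H^2$, a classical subject \cite{Walsh, EW} which is also part of kernel interpolation \cite{ZS}. Fekete type points for related interpolation schemes were linked to hyperbolic potential theory in \cite{BDL}. The points which we use for $d\gg n$, and Blaschke products with these zeros, are familiar from Stenger's sinc methods \cite{Stenger}. For $p=1$, Rauhut and Ward \cite{RW} and Adcock \cite{Adcock} bound the error of weighted $\ell^1$-minimization in orthonormal systems for targets of finite coefficient norm. We are not aware of earlier work on the choice of nodes for minimal monomial coefficients when $n<d<\infty$.

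The closest precursor of Section \ref{section proportional} is the work of Prokhorov, Saff and Yattselev \cite{PSY} on $n$-widths of classes of bounded polynomials. They introduced the equilibrium problem with prescribed masses on a compact set and on a surrounding curve, and we use the same equilibrium conditions. Their set lies strictly inside the curve, while $I$ touches the unit circle. We solve the problem in closed form and show that it governs minimum norm interpolation. Other borrowed ideas are credited where they appear.

\subsection{Notation}

We denote the open unit disk by $\D$, the unit circle by $\T$, and the polynomials of degree at most $d$ by $\PP_d$. The supremum norm on a set $K$ is $\|\cdot\|_K$, and $\|\cdot\|_p$ is the $\ell^p$-norm of the Taylor coefficients. We often omit the index $n$. Since $\|P\|_\infty\leq\|P\|_\T\leq\|P\|_1$, an $\ell^p$-minimal interpolant $P$ and any other interpolant $Q\in\PP_d$ satisfy
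\begin{equation}\label{eq comparison}
\|P\|_\T\leq(d+1)^2\|Q\|_\T.
\end{equation}

In all upper bounds, $f$ is holomorphic with $|f|\leq1$ on a bounded open set $\Omega\supset I$. Constants $C,c>0$ and terms $o(\cdot)$ may depend on $\Omega$, but not on $f$ or on the choice of a minimizer. All asymptotic statements also hold along subsequences.

We construct interpolants by a version of Hermite's formula. Let $\Gamma$ be a contour around $I$ which lies in $\Omega$ together with its interior. Let $W_a\in\PP_{m+1}$ depend piecewise continuously on $a\in\Gamma$, with $W_a=0$ on $\X$ and $W_a(a)=1$. Then
\begin{equation}\label{eq hermite}
Q(z)=\frac1{2\pi i}\int_\Gamma f(a)\,\frac{1-W_a(z)}{a-z}\dd a\quad\text{satisfies}\quad f(x)-Q(x)=\frac1{2\pi i}\int_\Gamma f(a)\,\frac{W_a(x)}{a-x}\dd a
\end{equation}
for $x\in I$. In particular, $Q\in\PP_m$ interpolates $f$ on $\X$.

\section{Proportional Overparametrization}\label{section proportional}

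For $0<\kappa\leq1$ and $|x|<1$, set
\[
w_\kappa(x)=\frac{\sqrt2\,\kappa}{\pi\sqrt{1-x^2}}\left(1-x^2+\sqrt{(1-x^2)^2+4\kappa^2x^2}\right)^{-1/2}.
\]
As $\kappa$ runs through $(0,1]$, the function $w_\kappa$ increases strictly and continuously from $0$ to the arcsine density $w_1$. For every $\alpha\geq1$, there is therefore exactly one $\kappa$ such that
\[
\mu_\alpha=\alpha\,w_\kappa(x)\dd x
\]
is a probability measure.

\begin{theorem}\label{theorem proportional}
Let $1\leq p\leq\infty$ and $d_n/n\to\alpha\in[1,\infty)$. The nodes $\X_n$ are Runge-free for $\ell^p$ if and only if their empirical measures converge weakly to $\mu_\alpha$. More precisely:
\begin{enumerate}
\item If they do, then for every $\Omega$ there is $\eps>0$ such that $E_p(f,\X_n,d_n)\leq e^{-\eps n}$ for all large $n$ and all $f$ which are holomorphic and bounded by $1$ on $\Omega$.
\item If they do not, then there is $a\in\D\setminus\R$ such that every sequence of $\ell^p$-minimal interpolants of $f(x)=1/((x-a)(x-\bar a))$ is unbounded on $I$.
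\end{enumerate}
\end{theorem}

The ratio $w_\kappa/w_1$ equals $\kappa$ at the origin and tends to $\sqrt\kappa$ at $\pm1$. For $\alpha>1$, the right nodes thus cluster more strongly at the endpoints than Chebyshev nodes, and the latter are not Runge-free. As $\kappa\to0$, the function $\pi w_\kappa/\kappa$ tends to $1/(1-x^2)$, which is proportional to the hyperbolic length element.

\subsection{An equilibrium problem}

We write $U^\sigma(z)=\int\log|z-t|\dd\sigma(t)$ and use three standard facts.
\begin{itemize}
\item[(P1)] If subharmonic functions $v_n$ on $\CC$ are locally uniformly bounded above and do not tend to $-\infty$ locally uniformly, then a subsequence converges in $L^1_{loc}$ to a subharmonic function $v$. Along any such subsequence, $\limsup\max_Kv_n\leq\max_Kv$ for compact $K$, and $\limsup v_n=v$ outside a polar set. See \cite[Theorem 4.1.9]{Hormander} and \cite[Section 3.4]{Ransford}.
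\item[(P2)] An upper bound for a subharmonic function on $\CC$ which holds on an arc outside a polar set holds on the whole closed arc \cite[Section 3.8]{Ransford}.
\item[(P3)] If $\sigma\neq\sigma'$ are compactly supported measures of equal mass and finite logarithmic energy, then $\int(U^\sigma-U^{\sigma'})\dd(\sigma-\sigma')<0$ \cite[Lemma I.1.8]{ST}.
\end{itemize}

\begin{definition}
Let $\mu$ be a probability measure on $I$ and $\nu$ a positive measure of mass $\alpha-1$ on $\T$. Put $U=U^{\mu+\nu}$ and $U_\T=\max_\T U$. The pair $(\mu,\nu)$ is {\em admissible} if $U^\nu$ is continuous on $\CC$ and $U=U_\T$ on $\supp\nu$.
\end{definition}

Every $\mu$ is part of an admissible pair. For $\alpha=1$, take $\nu=0$. For $\alpha>1$, the weighted equilibrium problem on $\T$ with external field $-U^\mu/(\alpha-1)$ provides $\nu$ and a constant $m$ such that $U\geq m$ on $\supp\nu$ and $U\leq m$ on $\T$ outside a polar set \cite[Theorem I.1.3]{ST}. By (P2), $m=U_\T$. On $\supp\nu$, the function $U^\nu=m-U^\mu$ is finite and both upper and lower semicontinuous. Hence $U^\nu$ is continuous on $\CC$ by the continuity principle \cite[Theorem II.3.5]{ST}.

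\begin{lemma}\label{lemma equilibrium}
There is exactly one admissible pair for which $U$ is constant on $I$. It satisfies $\mu=\mu_\alpha$, $\supp\nu\cap I=\emptyset$ and $U>U(0)$ on $\CC\setminus I$.
\end{lemma}

\begin{proof}
{\bf Step 1. Construction.} For $\alpha=1$, the arcsine law has the stated properties. Let $\alpha>1$, so that $\kappa<1$, and consider the two arcs $S=\{e^{it}:|\sin t|\geq\kappa\}$. Their endpoints are the zeros of $(1-z^2)^2+4\kappa^2z^2$, so this polynomial has a holomorphic square root $r$ on $\CC\setminus S$ with $r(0)=1$. It is even and positive on $\R$, and $r=z^2+2\kappa^2-1+O(z^{-2})$ at infinity.

The function $q=r+1-z^2$ satisfies $q(0)=2$, $q(\infty)=2\kappa^2$ and $q\,(r-1+z^2)=4\kappa^2z^2$. It is therefore bounded away from zero outside $S$. Its winding numbers around the two arcs add up to zero, and they are equal because $q$ is even. So $q$ has a holomorphic square root which is positive on $\R$, and we may define
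\[
\Psi(z)=\frac{\sqrt2\,\alpha\kappa}{\sqrt{z^2-1}\,\sqrt{q(z)}}=\frac\alpha z+O(z^{-3}),\qquad z\notin I\cup S.
\]
This odd function is bounded except for inverse square root singularities at $\pm1$. By Cauchy's formula, $\Psi(z)=\int(z-t)^{-1}\dd\sigma(t)$ for a measure $\sigma$ of total mass $\alpha$ which is given by the jumps of $\Psi$. The part of $\sigma$ on $I$ is $\mu_\alpha$. The part $\nu$ on $S$ has the bounded density $((z\Psi)_{out}-(z\Psi)_{in})/2\pi$ with respect to arc length, so $U^\nu$ is continuous. Now
\begin{equation}\label{eq psi}
(z\Psi)^2=\frac{\alpha^2}2\left(1+\frac r{z^2-1}\right),\qquad\left(\frac r{z^2-1}\right)^2=1-\frac{\kappa^2}{\sin^2t}\quad\text{for }z=e^{it}.
\end{equation}
Along the imaginary axis from $\infty$ to $\pm i$, both $r/(z^2-1)$ and $z\Psi$ remain positive. With $b=(1-\kappa^2/\sin^2t)^{1/2}\in[0,1)$, it follows that on $S$
\[
(z\Psi)_{out}=\alpha\sqrt{(1+b)/2},\qquad(z\Psi)_{in}=\pm\alpha\sqrt{(1-b)/2}.
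\]
Thus $\nu$ is a positive measure of mass $\alpha-1$.

{\bf Step 2. The potential.} The potential $U=U^\sigma$ is continuous and even. Its horizontal derivative is $\re\Psi$, which vanishes on both sides of $(-1,1)$. Its angular derivative is $-\im(z\Psi)$, which vanishes on both sides of $S$. Hence $U$ is constant on $I$ and on $S$. On the four arcs of $\T$ between $\pm1$ and $S$, the number $(z\Psi)^2$ is not real by \eqref{eq psi}, so $U$ is monotone there. Consequently $U_\T=\max\{U(0),U(i)\}$. As $U$ is subharmonic and not constant in $\D$, we have $U(0)<U_\T=U(i)$. The pair is admissible, and the minimum principle in $\CC\setminus(I\cup S)$ gives $U>U(0)$ outside $I$.

{\bf Step 3. Uniqueness.} Let $(\mu',\nu')$ be another admissible pair whose potential $U'$ is constant on $I$. Then $\sigma'=\mu'+\nu'$ has finite energy, and
\[
\int(U-U')\dd(\sigma-\sigma')=\int U\dd(\nu-\nu')+\int U'\dd(\nu'-\nu)\geq0.
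\]
By (P3), $\sigma=\sigma'$. These measures have no atoms at $\pm1$, so the pairs agree.
\end{proof}

\subsection{Convergence and divergence}

In this subsection, the empirical measures of $\X_n$ converge to $\mu$, and $(\mu,\nu)$ is admissible.

\begin{lemma}\label{lemma limit}
Let $R_n\in\PP_{d_n+2}$ vanish on $\X_n$ and satisfy $\|R_n\|_\T=1$. Then the sequence $\frac1n\log|R_n|$ is precompact in $L^1_{loc}$. Every subharmonic limit has the form $V=U^\mu+V_1$, where $V_1$ is subharmonic and $V_1\leq U^\nu-U_\T$ on $\CC$. In particular, $V\leq U-U_\T$.
\end{lemma}

\begin{proof}
We have $|R_n(z)|\leq\max\{1,|z|\}^{d_n+2}$, so (P1) applies and $V\leq\alpha\log^+|z|$. The Riesz measure of $V$ dominates $\mu$, which gives the decomposition. Moreover, $V_1-U^\nu$ is bounded above near infinity. If $\alpha=1$, then $V_1$ is constant by Liouville's theorem, and the claim follows from $V\leq0$ on $\T$. If $\alpha>1$, then $V_1-U^\nu$ is upper semicontinuous on $\CC$ and subharmonic outside $\supp\nu$. On $\supp\nu$ it equals $V-U_\T\leq-U_\T$, and the maximum principle concludes the proof.
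\end{proof}

Let $\Pi_n\in\PP_{d_n+1}$ be a monic polynomial whose zeros are the nodes and, if $\alpha>1$, a further $d_n-n$ points of $\supp\nu$ whose counting measures divided by $n$ converge to $\nu$. By weak convergence and (P1),
\begin{equation}\label{eq pi}
\tfrac1n\log|\Pi_n|\to U\ \text{ locally uniformly outside }I\cup\supp\nu,\qquad\limsup\tfrac1n\log\|\Pi_n\|_K\leq\max_KU
\end{equation}
for compact sets $K$. We also note that if $R\in\PP_m$ and $R(a)=0$, then
\begin{equation}\label{eq division}
\|R/(z-a)\|_\T\leq(m+1)^2\|R\|_\T.
\end{equation}
Indeed, each coefficient of the quotient is at most $\|R\|_1$ in modulus, as one sees by expanding $1/(z-a)$ at infinity if $|a|\leq1$ and at zero otherwise.

\begin{proof}[Proof of Theorem \ref{theorem proportional}]
{\bf Step 1. Convergence.} Take the pair of Lemma \ref{lemma equilibrium} and a contour $\Gamma$ so close to $I$ that it meets $\D$ and avoids $\supp\nu$. Put $\gamma=U_\T-U(0)$ and $3\eps=\min_\Gamma U-U(0)\in(0,\gamma]$. By \eqref{eq pi} and \eqref{eq division}, formula \eqref{eq hermite} with $W_a=\Pi_n/\Pi_n(a)$ yields an interpolant $Q\in\PP_d$ with
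\[
\|f-Q\|_I\leq e^{-2\eps n},\qquad\|Q\|_\T\leq e^{(\gamma-2\eps)n}
\]
for large $n$. By Lemma \ref{lemma limit} and (P1), we have $\|R\|_I\leq e^{-\gamma n+o(n)}\|R\|_\T$ uniformly over all $R\in\PP_d$ which vanish on $\X_n$. If $P$ is a minimal interpolant, we apply this to $R=P-Q$ and obtain $\|P-Q\|_I\leq e^{-2\eps n+o(n)}$ from \eqref{eq comparison}.

{\bf Step 2. Divergence.} Pass to a subsequence with limit measure $\mu\neq\mu_\alpha$, and complete $\mu$ to an admissible pair. By Lemma \ref{lemma equilibrium}, $U$ is not constant on $I$. By upper semicontinuity, there is $a\in\D\setminus\R$ with $U(a)<\max_IU$. Note that $U(a)\leq U_\T$.

On the real line, $f(x)=\re\big(i/(a-x)\big)/\im a$, and $(1-\Pi_n/\Pi_n(a))/(a-z)$ interpolates $1/(a-z)$. Taking real parts of coefficients, we obtain an interpolant of $f$ which is bounded on $\T$ by $\exp(n(U_\T-U(a))+o(n))$. By \eqref{eq comparison}, any minimal interpolants $P_n$ obey the same bound. The polynomial
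\[
W_n=1-(z-a)(z-\bar a)P_n
\]
vanishes on $\X_n$ and equals $1$ at $a$. Along a further subsequence, $\frac1n\log\|W_n\|_\T$ converges to some $N\in[0,U_\T-U(a)]$, and Lemma \ref{lemma limit} provides a limit $V$ for $R_n=W_n/\|W_n\|_\T$. By (P1),
\[
U(a)-U_\T\leq-N\leq V(a)\leq U(a)-U_\T.
\]
So $N=U_\T-U(a)$, and the non-positive subharmonic function $V_1-U^\nu+U_\T$ on $\D$ vanishes at $a$. Hence $V=U-U_\T$ throughout $\D$. If $\|P_n\|_I$ were bounded, (P1) would give $V\leq-N$, that is $U\leq U(a)$, on $(-1,1)$ outside a polar set. By (P2), this contradicts the choice of $a$.
\end{proof}

\section{\texorpdfstring{Heavy Overparametrization: $\ell^2$-Regularization}{Heavy Overparametrization: l2-Regularization}}\label{section ell2}

We now let $d_n/n$ become unbounded. Our main result for the $\ell^2$-norm is a sharp threshold.

\begin{theorem}\label{theorem threshold}
Let $d_n\geq n$. Runge-free nodes for $\ell^2$ exist if and only if $\log d_n=o(n)$. If this condition fails, then $\limsup_{n\to\infty}E_2(f,\X_n,d_n)>0$ for $f(x)=1/(1+25x^2)$ and every choice of nodes.
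\end{theorem}

Below the threshold, the nodes and the rate are best described in the coordinate
\[
s=\log\frac{1+z}{1-z},\qquad z=\tanh(s/2),
\]
which maps $\D$ to the strip $|\im s|<\pi/2$ and $(-1,1)$ to $\R$. For real points, $e^{-|s|}\leq1-|z|\leq2e^{-|s|}$. The {\em sinc points} are
\[
\X(n,L)=\{x_j=\tanh(s_j/2) : j=0,\dots,n\},\qquad s_j=-L+2Lj/n.
\]
For $0<\theta<1$, let $\Lambda_\theta$ be the closure of $\{z:|\im s|<\pi\theta/2\}$. This is a lens with angle $\pi\theta$ at its vertices $\pm1$. Every neighborhood of $I$ contains such a lens, and lenses take over the role which Bernstein ellipses play for $d=n$.

\begin{theorem}\label{theorem rate}
Assume that $\lambda:=\log(d_n/n)\to\infty$ and $\lambda=o(n)$. Let $0<\theta<1$.
\begin{enumerate}
\item Let $L=\lambda+\log\min\{\lambda^2,n\}$ and $p\in\{1,2\}$. If $f$ is holomorphic and bounded by $1$ on $\Omega\supset\Lambda_\theta$, then
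\[
E_p\big(f,\X(n,L),d_n\big)\leq\exp\left(-\Big(\frac{\pi^2\theta}4-o(1)\Big)\frac n\lambda\right).
\]
If $\log d_n=o(\sqrt n)$, this holds for all $p\in[1,\infty]$.
\item Let $a\in\D\cap\partial\Lambda_\theta$ and $f_a(z)=1/(a-z)$. For every choice of nodes,
\[
E_2(f_a,\X_n,d_n)\geq\exp\left(-\Big(\frac{\pi^2\theta}4+o(1)\Big)\frac n\lambda\right).
\]
\end{enumerate}
\end{theorem}

Since $f_a$ is holomorphic near every thinner lens, the two bounds match for $f_a$. The sinc points are thus asymptotically optimal for all non-real poles in the disk at once.

\begin{example}
Runge's function is holomorphic near $\Lambda_\theta$ for $\theta<\frac4\pi\arctan\frac15$, and $\pi\arctan\frac15>0.62$. For $d=n^2$ and large $n$, its $\ell^1$- and $\ell^2$-minimal interpolants at sinc points have error at most $\exp(-0.62\,n/\log n)$.
\end{example}

\subsection{Sinc points and the Hardy space interpolant}\label{section sinc}

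In this subsection, $\X=\X(n,L)$ for any $L$ such that the density $\rho$ below tends to infinity. We set
\[
\rho=\frac n{2L},\qquad h=\frac{\pi^2\rho}2,\qquad\beta=e^{(1-\theta)h},\qquad B(z)=\prod_{j=0}^n\frac{z-x_j}{1-x_jz}=\prod_{j=0}^n\tanh\frac{s-s_j}2.
\]
Thus $-\log|B|=\sum_jg(s-s_j)$, where for $|y|\leq\pi/2$
\begin{equation}\label{eq green}
g(t+iy)=\frac12\log\frac{\cosh t+\cos y}{\cosh t-\cos y},\qquad\int_\R g(t+iy)\dd t=\pi\Big(\frac\pi2-|y|\Big).
\end{equation}
The integral follows from the expansion $g(t+iy)=2\sum_{k\text{ odd}}e^{-k|t|}\cos(ky)/k$.

\begin{lemma}\label{lemma blaschke}
\begin{enumerate}
\item If $y=\im s$ and $0<|y|\leq\pi/2$, then $|B|\geq|\tan(y/2)|\,e^{-\pi\rho(\pi/2-|y|)}$.
\item If $A\to\infty$, then $|B|\leq e^{-h+o(h)}$ uniformly for real $s$ with $|s|\leq L-A$.
\item $|(1-z^2)B'(z)|\leq C\rho$ on $\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum of a non-negative unimodal function over a grid of step $1/\rho$ is at most its maximum plus $\rho$ times its integral. Applied to $g(\cdot+iy)$, this gives (1). It also gives (3), because $|(1-z^2)B'|=2\sum_j1/\cosh(t-s_j)$ at $s=t\pm i\pi/2$. In (2), the nodes on either side of $s$ contribute at least $\rho\int_{1/\rho}^Ag(t)\dd t=h/2-o(h)$ to $-\log|B|$.
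\end{proof}

Let $f$ be as in Theorem \ref{theorem rate}(1). We fix a polygon $\Gamma$ around $\Lambda_\theta$ which lies in $\Omega$ together with its interior and crosses $\T$ transversally. By Lemma \ref{lemma blaschke}(1), and since $|B|\geq1$ outside $\D$, we have $1/|B|\leq C\beta$ on $\Gamma$. Define
\[
F(z)=\frac1{2\pi i}\int_\Gamma f(a)\,\frac{1-B(z)/B(a)}{a-z}\dd a.
\]

\begin{lemma}\label{lemma hardy}
The function $F$ interpolates $f$ on $\X$ and is orthogonal in $H^2$ to all functions which vanish on $\X$. Furthermore,
\[
|f-F|\leq C\beta|B|\ \text{ on }I,\qquad\|F\|_\T\leq C\beta,\qquad\|(1-z^2)F\|_1\leq C\rho\beta.
\]
\end{lemma}

\begin{proof}
The interpolation property and the first bound follow as in \eqref{eq hermite}. Since $F\prod_j(1-x_jz)\in\PP_n$, the function $F$ is a linear combination of the reproducing kernels $1/(1-x_jz)$, which gives the orthogonality. The integral does not change if $\Gamma$ is replaced by a second such polygon which is disjoint from it, and every $z\in\T$ has distance at least $c$ from one of the two. Hence $|F|\leq C\beta$ and, by Lemma \ref{lemma blaschke}(3), $|(1-z^2)F'|\leq C\rho\beta$ on $\T$. Finally, $\|R\|_1\leq|R(0)|+2\|R'\|_2$ for $R=(1-z^2)F$ by the Cauchy--Schwarz inequality.
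\end{proof}

We will also use the splitting
\begin{equation}\label{eq splitting}
f=f_0+(1-z^2)f_1,\qquad f_0\in\PP_1,\quad\|f_0\|_1\leq C,\quad\|f_1\|_\Omega\leq C,
\end{equation}
where $f_0$ interpolates $f$ at $\pm1$ and $f_1$ is holomorphic.

\subsection{The upper bound}

Since $|B(\pm1)|=1$, Lemma \ref{lemma hardy} gives no convergence near the endpoints. There we have to exploit that the degree is finite. Let $L$ be as in Theorem \ref{theorem rate}(1), and put
\[
A=\log\min\{\lambda,n/\lambda\}=L-\lambda-\log\lambda,\qquad M=d/\rho=2Le^\lambda.
\]
Then $L/\lambda\to1$, $\rho\to\infty$, $A\to\infty$, and for large $n$
\begin{equation}\label{eq parameters}
Me^A/3\leq e^L\leq Me^A,\qquad A^4=o(M),\qquad A\leq\rho.
\end{equation}
The error bound to be proved is $e^{-\theta h+o(h)}=\beta e^{-h+o(h)}$.

\begin{lemma}\label{lemma vanishing}
If $R\in\PP_d$ vanishes on $\X$, then $\|R\|_I\leq e^{-h+o(h)}\|R\|_\T$.
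\end{lemma}

\begin{proof}
The maximum principle gives $|R|\leq|B|\,\|R\|_\T$ on $I$, so Lemma \ref{lemma blaschke}(2) covers the points with $|s|\leq L-A/2$. Each of the two remaining intervals has length $\delta\leq6e^{-A/2}/M$, and its closure contains $k\geq A\rho/2$ nodes. On such an interval, the remainder formula of polynomial interpolation and Bernstein's inequality $\|R^{(k)}\|_\T\leq d^k\|R\|_\T$ give
\[
|R|\leq\frac{(\delta d)^k}{k!}\,\|R\|_\T\leq\Big(\frac{e\delta d}k\Big)^k\|R\|_\T.
\]
Since $\delta d/k\to0$ and $k\geq h$ for large $n$, this is at most $e^{-h}\|R\|_\T$.
\end{proof}

Next we turn $B$ into a polynomial by cancelling its poles with a multiplier close to $1$. The building block is a polynomial with a zero on $\T$ whose maximum barely exceeds its value at the origin. Extremal polynomials of this kind were studied by Hal\'asz \cite{Halasz} and by Lachance, Saff and Varga \cite{LSV}. We use a simple version which comes with a pointwise bound.

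\begin{lemma}\label{lemma phi}
Let $m\in\mathbb N$ and $1/m\leq\tau<1$. There is $\phi\in\PP_m$ with $\phi(0)=1$, $\phi(1)=0$ and
\[
\|\phi\|_\T\leq1+\tau+2e^{-m\tau},\qquad|1-z^2|\,|\phi(xz)-1|\leq12\tau\quad\text{for }x\in I,\ z\in\overline\D.
\]
\end{lemma}

\begin{proof}
Let $t=1-\tau$, so that $t^m\leq e^{-m\tau}<1/2$, and put
\[
\phi(z)=1-\frac\tau{1-t^m}\sum_{k=1}^mt^{k-1}z^k=1-\frac{\tau z\,(1-t^mz^m)}{(1-t^m)(1-tz)}.
\]
The coefficients of $\phi$ differ from those of $(1-z)/(1-tz)$ by $2t^m$ in the $\ell^1$-norm, and the latter function is bounded by $2/(1+t)\leq1+\tau$ on $\T$. The second bound follows from $|\phi(z)-1|\leq3\tau/|1-tz|$ and the elementary inequality
\begin{equation}\label{eq elementary}
|1-z^2|\leq4\,|1-\xi z|\qquad\text{for }\xi\in I,\ z\in\overline\D.
\end{equation}
\end{proof}

\begin{lemma}\label{lemma multiplier}
There is a polynomial $G$ of degree $o(d)$ which vanishes at $1/x_j$ for all nodes $x_j\neq0$ and satisfies
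\[
\|G\|_\T\leq e^{o(h)},\qquad\|(1-z^2)(G-1)\|_\T\leq\frac{e^{o(h)}}d.
\]
On every fixed compact subset of $\overline\D\setminus\{\pm1\}$, we have $|G|\geq e^{-o(h)}$.
\end{lemma}

\begin{proof}
We take $G=\prod_jG_j$ with one factor for each node. Let $t_j=\log M-|s_j|$. Then $t_j\geq-A$ by \eqref{eq parameters}, and $1-|x_j|\geq e^{t_j}/M$.

There are at most $5A\rho$ nodes with $t_j\leq A$. For these, let $G_j(z)=\phi(x_jz)$ with $m=\lfloor M/A^2\rfloor$ and $\tau=A/m$ in Lemma \ref{lemma phi}. For the nodes with $t_j>A$, let
\[
m_j=\lceil Me^{-t_j/2}\rceil,\qquad G_j(z)=1-\frac1{m_j}\sum_{k=m_j}^{2m_j-1}(x_jz)^k.
\]
Here $|x_j|^{m_j}\leq\exp(-e^{t_j/2})\leq Ce^{-t_j}$. Summing the geometric series and using \eqref{eq elementary}, we find on $\overline\D$ that
\[
|G_j-1|\leq Ce^{-t_j},\qquad|1-z^2|\,|G_j-1|\leq\frac{8|x_j|^{m_j}}{m_j}\leq\frac{Ce^{-t_j/2}}M.
\]
Since $\sum_{t_j>A}e^{-t_j/2}\leq C\rho e^{-A/2}$, we obtain
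\begin{align*}
\deg G&\leq5d/A+2(n+1)+Cde^{-A/2}=o(d),\\
\sigma_1:=\sum_j\big(\|G_j\|_\T-1\big)&\leq5A\rho\,(\tau+2e^{-A})+C\rho e^{-A/2}=o(h),\\
\sigma_2:=\sum_j\|(1-z^2)(G_j-1)\|_\T&\leq C\rho A^4/M=C\rho^2A^4/d.
\end{align*}
By \eqref{eq parameters}, $\sigma_2$ is both $o(h)$ and at most $e^{o(h)}/d$. Every factor has $\|G_j\|_\T\geq G_j(0)=1$. Hence $\|G\|_\T\leq e^{\sigma_1}$, and telescoping the product gives $\|(1-z^2)(G-1)\|_\T\leq e^{\sigma_1}\sigma_2$. The individual terms of $\sigma_2$ tend to zero uniformly in $j$. On a compact subset of $\overline\D\setminus\{\pm1\}$, we therefore have $|G_j-1|\leq1/2$ for large $n$, and so $|G|\geq e^{-C\sigma_2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem rate}(1)]
{\bf Step 1. A polynomial close to $F$.} We construct an interpolant $Q\in\PP_{d-2}$ with
\begin{equation}\label{eq competitor}
\|f-Q\|_I\leq\beta e^{-h+o(h)},\qquad\|Q-F\|_2\leq\frac{\beta e^{o(h)}}{\sqrt d}.
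\end{equation}
For large $n$, both $BG$ and $G^*(z)=z^{d-1}G(1/z)$ are polynomials in $\PP_{d-1}$ which vanish on $\X$. For $a\in\Gamma$, put
\[
W_a=\frac{BG}{B(a)G(a)}\quad\text{if }|a|\leq1,\qquad W_a=\frac{BG}{B(a)}+\frac{1-G(a)}{G^*(a)}\,G^*\quad\text{if }|a|>1.
\]
In both cases $W_a(a)=1$. If $|a|>1$, Lemma \ref{lemma multiplier} and the maximum principle for $(1-z^2)(G-1)/z^{d-1}$ outside $\D$ give
\[
|1-G(a)|\leq|a|^{d-1}e^{o(h)}/d,\qquad|G^*(a)|\geq|a|^{d-1}e^{-o(h)}.
\]
If $|a|\leq1$, then $|1-G(a)|\leq e^{o(h)}/d$ and $|G(a)|\geq e^{-o(h)}$. In both cases,
\begin{equation}\label{eq Wa}
\left|W_a(z)-\frac{B(z)}{B(a)}\right|\leq\beta e^{o(h)}\min\left\{1,\frac1{d\,|1-z^2|}\right\}\qquad\text{for }z\in\T.
\end{equation}
Define $Q$ by \eqref{eq hermite}. Since $\|W_a\|_\T\leq\beta e^{o(h)}$, the first bound in \eqref{eq competitor} follows from Lemma \ref{lemma vanishing}.

For the second bound, divide \eqref{eq Wa} by $|a-z|$ and take the $L^2(\T)$-norm in $z$. Two fixed arcs around $\pm1$ at positive distance from $\Gamma$ contribute at most $\beta e^{o(h)}d^{-1/2}$. The rest of $\T$ contributes at most $\beta e^{o(h)}d^{-1}\big|1-|a|^2\big|^{-1/2}$. The last factor is integrable along $\Gamma$ by transversality, and Minkowski's inequality proves \eqref{eq competitor}.

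{\bf Step 2. The $\ell^2$-norm.} By Lemma \ref{lemma hardy}, every interpolant $R$ satisfies $\|R\|_2^2=\|F\|_2^2+\|R-F\|_2^2$. For the minimal interpolant $P$, this implies $\|P-F\|_2\leq\|Q-F\|_2$. Therefore
\[
\|P-Q\|_\T\leq\sqrt{d+1}\,\|P-Q\|_2\leq\beta e^{o(h)}.
\]
The claim follows from Lemma \ref{lemma vanishing}, applied to $P-Q$, and \eqref{eq competitor}.

{\bf Step 3. Other norms.} Let $F_1,Q_1$ be the functions constructed for $f_1$ from \eqref{eq splitting}. Then $\widetilde Q=f_0+(1-z^2)Q_1\in\PP_d$ interpolates $f$, and $\|f-\widetilde Q\|_I\leq\beta e^{-h+o(h)}$. As only $d+1$ coefficients are involved,
\[
\|\widetilde Q\|_1\leq C+\|(1-z^2)F_1\|_1+2\sqrt{d+1}\,\|Q_1-F_1\|_2\leq\beta e^{o(h)}.
\]
An $\ell^1$-minimal interpolant thus satisfies $\|P\|_\T\leq\|P\|_1\leq\beta e^{o(h)}$. If $\log d=o(\sqrt n)$, then $\log d=o(h)$, and \eqref{eq comparison} gives the same bound on $\|P\|_\T$ for every $p$. We conclude by applying Lemma \ref{lemma vanishing} to $P-\widetilde Q$.
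\end{proof}

\subsection{Lower bounds for arbitrary nodes}

Now let $\X\subset I$ be any set of $n+1$ nodes, and let $B$ be the Blaschke product whose zeros are the nodes in $(-1,1)$. Averaging with \eqref{eq green}, we see that every compact interval $J\subset\R$ satisfies
\begin{equation}\label{eq gap}
\min_{s\in J}\big(-\log|B|\big)\leq\frac{\pi^2(n+1)}{2|J|}.
\end{equation}
We fix $a\in\D\setminus\R$ and let constants depend on $a$. Let $\omega_z$ be the harmonic measure on $\T$ seen from $z\in\D$. Then $\omega_x\leq C\omega_a/(1-|x|)$ for $x\in(-1,1)$.

\begin{lemma}\label{lemma error}
Let $\lambda=\log(d/n)$ be sufficiently large and $P$ the $\ell^2$-minimal interpolant of $f_a$. Then
\[
f_a(z)-P(z)=\frac{B(z)}{B(a)}\,\frac{H(z)}{a-z},
\]
where $H$ is a polynomial without zeros in $\D$, $H(a)=1$, and $\int|H|^2\dd\omega_a\leq e^\eta$ with $\eta=Cn\lambda e^{-\lambda}$.
\end{lemma}

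\begin{proof}
The formula $W=1-(a-z)P$ identifies the interpolants $P\in\PP_d$ with the polynomials $W\in\PP_{d+1}$ which vanish on $\X$ and satisfy $W(a)=1$. On $\T$, the function $f_a$ has only negative Fourier modes, so $\|f_a-P\|_{L^2(\T)}^2=\|f_a\|_{L^2(\T)}^2+\|P\|_{L^2(\T)}^2$. Since $f_a-P=W/(a-z)$, the minimal interpolant corresponds to the minimizer $W$ of $\int|W|^2\dd\omega_a$.

Put $H=B(a)W/B$, which is a polynomial. If $H(\zeta)=0$ for some $\zeta\in\D$ and $b(z)=(z-\zeta)/(1-\bar\zeta z)$, then $b(a)W/b$ would be a competitor of smaller norm. So $H$ has no zeros in $\D$.

Take $\phi$ from Lemma \ref{lemma phi} with $m=\lfloor(d+1)/(n+1)\rfloor$ and $\tau=(\log m)/m\leq C\lambda e^{-\lambda}$, and let $H_0(z)=\prod_j\phi(x_jz)$. Then $BH_0$ lies in $\PP_{d+1}$ and vanishes at all nodes, including any at $\pm1$. Comparing $W$ with $BH_0/(B(a)H_0(a))$ gives
\[
\int|H|^2\dd\omega_a\leq\frac{\|H_0\|_\T^2}{|H_0(a)|^2}\leq\left(\frac{1+3\tau}{1-C\tau}\right)^{2(n+1)}\leq e^\eta.\qedhere
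\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem rate}(2)]
The function $v=\log|H|^2$ is the Poisson integral of its boundary values, so $\int v\dd\omega_a=0$. We claim that $\int(-v-1)_+\dd\omega_a\leq2\eta$. For $\eta\leq1$, this follows from $(-v-1)_+\leq e^v-1-v$. For $\eta>1$, Jensen's inequality gives
\[
\int(-v)_+\dd\omega_a=\int v_+\dd\omega_a\leq\log(1+e^\eta)\leq2\eta.
\]
Hence $v(x)\geq-1-C\eta/(1-|x|)$ on $(-1,1)$. Let $L'=\lambda-3\log\lambda$. For real $s$ with $|s|\leq L'$, we have $1-|x|\geq\lambda^3e^{-\lambda}$ and therefore $v(x)\geq-1-Cn/\lambda^2=-o(n/\lambda)$.

Let $b$ be the minimum of $-\log|B|$ over $s\in[-L',L']$, attained at the point $x$. The function $-\log|B|$ is non-negative and harmonic in the strip between $\R$ and the line $\im s=\pm\pi/2$ which contains $s(a)$. In that strip, the harmonic measure of $[-L',L']$ at $s(a)$ tends to $1-\theta$. Thus $-\log|B(a)|\geq(1-\theta-o(1))\,b$, and Lemma \ref{lemma error} gives
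\[
|f_a(x)-P(x)|\geq\tfrac12\,|H(x)|\,e^{-(\theta+o(1))b}.
\]
By \eqref{eq gap}, $b\leq\pi^2(n+1)/(4L')$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem threshold}]
{\bf Step 1. Above the threshold.} Assume that $\log d\geq cn$ along a subsequence, and take $a=i/5$. Runge's function equals $\re(af_a)=\re\frac1{1+5ix}$ on $\R$. The $\ell^2$-minimal coefficients are obtained from the data by a real matrix. By Lemma \ref{lemma error}, the error for Runge's function is therefore
\[
\frac{B(x)}{|B(a)|}\,\re\frac{\zeta H(x)}{1+5ix},\qquad\zeta=\frac{|B(a)|}{B(a)}\in\T.
\]
Here $\eta\leq C(\log d)^3/d$. For real $s$ with $|s|\leq\frac12\log d$, we get
\[
|H(x)-1|^2\leq\int|H-1|^2\dd\omega_x\leq C\sqrt d\int|H-1|^2\dd\omega_a\leq C\sqrt d\,(e^\eta-1)\to0.
\]
The numbers $1/(1\pm5i)$ are linearly independent over $\R$. So for each $n$ there is a sign with $|\re(\zeta/(1\pm5i))|\geq c_0$, where $c_0>0$ is absolute. For this sign, \eqref{eq gap} provides a point $x$ with $\frac14\log d\leq\pm s\leq\frac12\log d$ and $|B(x)|\geq e^{-C}$. Since $x=\pm1+o(1)$ and $|B(a)|\leq1$, the error at $x$ is at least $e^{-C}(c_0-o(1))$ in modulus.

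{\bf Step 2. Below the threshold.} Let $e_k(\X,d)$ be the supremum of $E_2(f,\X,d)$ over all $f$ which are holomorphic and bounded by $1$ on the $1/k$-neighborhood of $I$, and set
\[
\Delta_n=\inf_{|\X|=n+1}\ \sum_{k=1}^\infty2^{-k}\min\{1,e_k(\X,d_n)\}.
\]
Assume that $\log d_n=o(n)$. Every subsequence has a further subsequence on which $d_n/n$ converges in $[1,\infty]$. If the limit is $\alpha<\infty$, then $\Delta_n\to0$ along it by Theorem \ref{theorem proportional}, with quantiles of $\mu_\alpha$ as nodes. Otherwise, the same follows from Theorem \ref{theorem rate}(1). Hence $\Delta_n\to0$, and nodes which attain the infimum up to $1/n$ are Runge-free.
\end{proof}

\section{\texorpdfstring{Heavy Overparametrization: $\ell^1$-Regularization}{Heavy Overparametrization: l1-Regularization}}\label{section ell1}

So far, all positive results have been the same for both norms. The obstruction of Theorem \ref{theorem threshold}, however, has no counterpart for $\ell^1$.

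\begin{theorem}\label{theorem ell1}
For every sequence $d_n\geq n$, there exist Runge-free nodes for $\ell^1$.
\end{theorem}

In fact, once the degree is large, the nodes no longer need to depend on it.

\begin{theorem}\label{theorem ell1 rate}
Assume that $L/\sqrt{n\log n}\to\infty$ and $L=o(n)$. If $f$ is holomorphic and bounded by $1$ on $\Omega\supset\Lambda_\theta$, then
\[
\sup_{d\geq e^{2L}}E_1\big(f,\X(n,L),d\big)\leq\exp\left(-\Big(\frac{\pi^2\theta}4-o(1)\Big)\frac nL\right).
\]
\end{theorem}

For example, $L=\sqrt n\log n$ gives the rate $\exp(-c\sqrt n/\log n)$. The proof shows that very little of the $\ell^1$-norm of a minimizer sits at high degrees, so that the minimizer is almost constant near $\pm1$. We use the notation of Section \ref{section sinc} and assume throughout that $n$ is large and $d\geq e^{2L}$. Note that $\rho\to\infty$ and $\rho^2=o(n)$.

\subsection{Dual sequences}

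A {\em dual sequence} is a sequence of the form $u_k=\sum_j\gamma_jx_j^k$ for $k\geq0$. We put
\[
\|u\|=\sup_{k\geq0}|u_k|,\qquad\Phi(z)=\sum_{j=0}^n\frac{\gamma_j}{z-x_j},
\]
so that $\Phi(z)=\sum_ku_kz^{-k-1}$ for $|z|\geq1$. For a polynomial $P=\sum_kc_kz^k$, the pairing $\sum_kc_ku_k=\sum_j\gamma_jP(x_j)$ depends only on the values of $P$ on $\X$. The second estimate below is a discrete relative of Newman's inequality for M\"untz polynomials \cite{Newman}.

\begin{lemma}\label{lemma dual}
Every dual sequence satisfies
\begin{enumerate}
\item $|(1-z^2)B\Phi|\leq C\rho\|u\|$ on $\overline\D$,
\item $|u_{k+2}-u_k|\leq n\|u\|/(k+1)$ for all $k\geq0$, and
\item $\|u\|=\max_{k\leq d}|u_k|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma_\pm$ be the closed curves through $-1$ and $1$ on which $|\im s|=\pi/2\pm1/\rho$. They are reflections of each other in $\T$. By Lemma \ref{lemma blaschke}(1), $|B|\geq c$ on $\Gamma_-$, and hence $|B|\leq C$ on $\Gamma_+$. On both curves, $\big|1-|z|^2\big|=|1-z^2|\sin(1/\rho)$.

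On $\Gamma_+$, we have $|\Phi|\leq\|u\|/(|z|-1)\leq C\rho\|u\|/|1-z^2|$. The rational function $(1-z^2)B\Phi$ has no poles on or inside $\Gamma_+$, so (1) follows from the maximum principle. By (1),
\[
|u_k-u_{k+2}|=\left|\frac1{2\pi i}\int_{\Gamma_-}z^k(1-z^2)\Phi\dd z\right|\leq C\rho\|u\|\int_{\Gamma_-}e^{-ck|1-z^2|/\rho}\,|\mathrm dz|\leq\frac{C\rho^2\|u\|}{k+1},
\]
which proves (2) because $\rho^2=o(n)$.

For (3), integrate $z^k\Phi$ over the circle $|z|=1-e^{-L}/2$. Since $1-|x_j|\geq e^{-L}$, every factor of $B$ has modulus at least $1/3$ there. For $k>d\geq e^{2L}$, part (1) and $L\geq\sqrt n$ give
\[
|u_k|\leq C\rho\,3^ne^L\exp(-e^L/2)\,\|u\|\leq\|u\|/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma certificate}
Let $P=\sum_{k=0}^dc_kz^k$ be an $\ell^1$-minimal interpolant of $f$. There is a dual sequence with $\|u\|\leq1$ and $c_ku_k=|c_k|$ for all $k$. Furthermore, $\|P\|_1\leq C\rho\beta$.
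\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, there is a vector $(u_0,\dots,u_d)$ with $|u_k|\leq1$ and $\sum_kc_ku_k=\|P\|_1$ which annihilates all polynomials in $\PP_d$ that vanish on $\X$. It is the initial part of a dual sequence, and $\|u\|\leq1$ by Lemma \ref{lemma dual}(3). This forces $c_ku_k=|c_k|$. Moreover,
\[
\|P\|_1=\sum_j\gamma_jf(x_j)=\frac1{2\pi i}\int_\Gamma f\,\Phi\dd z.
\]
Lemma \ref{lemma dual}(1) gives $|\Phi|\leq C\rho\beta$ on $\Gamma\cap\overline\D$. On the rest of $\Gamma$, it gives $|\Phi|\leq C\rho$ by the maximum principle for $(1-z^2)\Phi/z$ outside $\D$.
\end{proof}

\subsection{Decay of the coefficients}

Let $q=4n^2$. We measure the weight of high degrees in a minimizer by
\[
T_i=\sum_{k\geq q^i}|c_k|,\qquad S_i=\sum_k|c_k|\min\{1,k/q^i\}.
\]
The next proof modifies $u$ into a dual sequence which is small at low degrees and close to $u$ at high degrees. The resulting inequality is iterated as in Widman's hole-filling technique \cite{Widman}.

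\begin{lemma}\label{lemma decay}
If $q^{2j}\leq e^L$, then $S_{2j}\leq Cn\rho\beta\,(5/6)^j$.
\end{lemma}

\begin{proof}
{\bf Step 1. A modified dual sequence.} Let $u$ be as in Lemma \ref{lemma certificate}, and let $K$ be an even integer with $2\leq K\leq e^{L-1}$. Choose a node $\xi$ whose $s$-coordinate lies in $[\log K,\log K+1]$, so that $1/(eK)\leq1-\xi\leq2/K$. Define
\[
v_k=u_{k+K}-u_K\,\xi^k\quad\text{for even }k,\qquad v_k=u_{k+K}-u_{K+1}\,\xi^k\quad\text{for odd }k.
\]
Since $-\xi$ is also a node, $v$ is a dual sequence. Clearly $|v_k|\leq2$. By Lemma \ref{lemma dual}(2),
\begin{align}
|v_k|&\leq\frac k2\cdot\frac nK+(1-\xi^k)\leq\frac{nk}K,\label{eq low}\\
|v_k-u_k|&\leq\frac K2\cdot\frac nk+\xi^k\leq\frac{nK}k\qquad(k\geq1),\label{eq high}\\
|v_{k+2}-v_k|&\leq\frac nK+(1-\xi^2)\leq\frac{2n}K.\label{eq slow}
\end{align}
Let $P_1$ be an $\ell^1$-minimal interpolant of $f_1$ from \eqref{eq splitting}. The polynomials $P$ and $f_0+(1-z^2)P_1$ agree on $\X$, so they have the same pairing with $v$. By \eqref{eq low}, \eqref{eq slow} and Lemma \ref{lemma certificate},
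\begin{equation}\label{eq pairing}
\Big|\sum_kc_kv_k\Big|\leq\frac nK\|f_0\|_1+\frac{2n}K\|P_1\|_1\leq\frac NK,\qquad N:=Cn\rho\beta.
\end{equation}

{\bf Step 2. Iteration.} Let $i\geq1$ with $q^i\leq e^L$, and take $K=q^i/(2n)\geq q^{i-1}$. For $k\geq q^i$, \eqref{eq high} gives $\re(c_kv_k)\geq|c_k|/2$. For $k<q^i$, \eqref{eq low} gives $|v_k|\leq2\min\{1,k/q^{i-1}\}$. Inserting both into \eqref{eq pairing}, we find
\[
\tfrac12T_i\leq2(S_{i-1}-T_i)+Nq^{1-i},\qquad\text{hence}\qquad T_i\leq\tfrac45S_{i-1}+Nq^{1-i}.
\]
Since $k/q^i\leq\min\{1,k/q^{i-1}\}$ for $k<q^i$, it follows that
\[
S_{i+1}\leq T_i+\frac{S_{i-1}}q\leq\tfrac56S_{i-1}+Nq^{1-i}.
\]
We iterate over odd $i$, starting from $S_0\leq\|P\|_1\leq N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem ell1 rate}]
The function $P-F$ vanishes on $\X$, so $|P-F|\leq|B|\,\|P-F\|_\T$ on $I$. Lemmas \ref{lemma hardy} and \ref{lemma certificate} give $|f-P|\leq C\rho\beta|B|$ on $I$. By Lemma \ref{lemma blaschke}(2),
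\[
|f-P|\leq e^{-\theta h+o(h)}\qquad\text{on }[-x_*,x_*],\quad x_*=\tanh(L/4).
\]
Let $j=\lfloor L/(4\log q)\rfloor$, so that $1-x_*\leq2e^{-L/2}\leq2q^{-2j}$. For $x\in[x_*,1]$, we have $|x^k-x_*^k|\leq2\min\{1,k/q^{2j}\}$, and therefore
\[
|P(x)-P(x_*)|\leq2S_{2j}\leq Cn\rho\beta\,(5/6)^j,\qquad|f(x)-f(x_*)|\leq Ce^{-L/2}.
\]
The assumption $L^2/(n\log n)\to\infty$ implies that $j/h$, $j/\log n$ and $L/h$ tend to infinity. Both terms are thus at most $e^{-h}$ for large $n$. The same argument applies on $[-1,-x_*]$. No estimate depends on $d$, and $h=\pi^2n/(4L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem ell1}]
We repeat Step 2 in the proof of Theorem \ref{theorem threshold} with $E_1$ in place of $E_2$. Subsequences with $\log d_n=o(n)$ are covered by Theorems \ref{theorem proportional} and \ref{theorem rate}(1) as before. On a subsequence with $\log d_n\geq cn$, we apply Theorem \ref{theorem ell1 rate} with $L=\sqrt n\log n$.
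\end{proof}

\subsection{On other coefficient norms}

The same combination of Theorems \ref{theorem proportional} and \ref{theorem rate}(1) shows that Runge-free nodes exist for every $p\in[1,\infty]$ if $\log d_n=o(\sqrt n)$. For $p\notin\{1,2\}$, we do not know how far this range extends. We also do not know the optimal rate for $\ell^1$, since the lower bound in Theorem \ref{theorem rate} is proved only for $\ell^2$.

\end{document}
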